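# Minimal state space models of the uniform exchange chain: a fifth-root lower bound and a nearly matching example

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accessible set $G$ of a measurement on a qubit network yields a state space model with $|G|$ variables. We ask how far this number can be reduced for the $N$-qubit exchange chain with equal couplings when $X$ is measured on one qubit. For all sufficiently large $N$ and every position of that qubit, we prove that an exact linear time-invariant model, valid for all initial states, needs at least $|G|^{1/5}$ variables. The exponent is nearly optimal. If $N+1$ runs through the products of the first odd primes and a middle qubit is measured, then $|G|^{\kappa+o(1)}$ variables suffice, where $\kappa=e^{-\gamma}/(4\log 2)=0.2025\ldots$ and $\gamma$ is Euler's constant. Both bounds come from the geometry of the lattice of integer relations among roots of unity.

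## I. Introduction

State space models connect the measured output of a quantum network with linear systems theory. Zhang and Sarovar [1] built such models from the accessible set of a measurement, and Sone and Cappellaro [2] used the order of the minimal model to estimate the size of a network. Yu, Wang, Dong, Petersen and Xiang [3] simplified the generation of accessible sets and exhibited their repetition pattern for the exchange chain. These sets grow quickly. On a chain of $N$ qubits, measuring $X$ on a middle qubit produces $4^{N-o(N)}$ operators. It is therefore natural to ask how much smaller an exact model can be.

Accessible sets of Pauli Hamiltonians are now well understood [4], [5], but they ignore the values of the couplings. So does model reduction by subspaces that are invariant for all parameter values [6]. The minimal order does depend on these values, because it counts distinct transition frequencies. For generic local Hamiltonians, coincidences between frequencies can be excluded (see [7]). For chains with equal couplings, linear independence of trigonometric numbers handles special lengths, as in the work of Keating, Linden and Wells on prime lengths [8]. At other lengths, vanishing sums of cosines cause further degeneracies (see [9]). The mode energies may then span a space of dimension only $O(N/\log\log N)$ over $\mathbb Q$, so selecting independent energies does not give an exponential lower bound.

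This paper treats all large lengths of the uniform exchange chain. For a single-qubit $X$ measurement, we prove that the minimal order of an exact linear model is at least the fifth root of the size of the accessible set. We then give an infinite family of chains for which the exponent is at most $0.2025\ldots+o(1)$. The main step is a nearly sharp count of sums of roots of unity with coefficients between $-2$ and $2$. The closest earlier work on this step that we know is that of Ramsey and Graham [10] on sets of roots of unity with distinct subset sums. The Jordan–Wigner transformation [11] and the generation of all relations among roots of unity by regular polygons (see [12]) are classical. Other borrowed tools are credited where they are used.

Section II states the problem. Section III proves the two bounds, Section IV gives examples, and Section V concludes. The count of sums of roots of unity is proved in the Appendix.

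## II. Problem Formulation

### A. State space equations and accessible sets

Let $H$ be a real linear combination of Pauli strings, and let $M$ be a Pauli string. For an initial state $\rho$, the output is
$$
y(t)=\operatorname{Tr}\big(\rho\, e^{\mathrm iHt}Me^{-\mathrm iHt}\big).
$$
The *accessible set* $G$ is the smallest set of Pauli strings that contains $M$ and is closed, up to scalar factors, under nonzero commutators with the Pauli terms of $H$ [3, Proposition 1]. The expectations of its elements satisfy equations of the form
$$
\dot{\mathbf x}=A\mathbf x,\qquad y=C\mathbf x, \tag{1}
$$
where $\mathbf x(0)$ depends on $\rho$.

**Definition 1.** The *minimal order* $d$ is the least dimension of a model (1) that reproduces $y(t)$ for all $t$ and all $\rho$. The constant matrices $A,C$ and the map $\rho\mapsto\mathbf x(0)$ are arbitrary.

Thus $d\le |G|$. Write $M=\sum_{\omega\in F}M_\omega$, where $[H,M_\omega]=\omega M_\omega$ and $M_\omega\neq0$. We call $F$ the *frequency set*. The following fact is standard.

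**Lemma 1.** *We have $d=|F|$. For almost every $\rho$, even the single output $y(t)$ requires a model of dimension $|F|$.*

*Proof.* We have $y(t)=\sum_{\omega\in F}e^{\mathrm i\omega t}\operatorname{Tr}(\rho M_\omega)$. Density matrices span the operator space, so all the coefficients are nonzero for almost every $\rho$. Each $\mathrm i\omega$ must then be an eigenvalue of $A$. Conversely, the first $|F|$ operators in the sequence $M,\ \mathrm i[H,M],\ldots$ are Hermitian and span a space invariant under $\mathrm i[H,\cdot]$. Their expectations give a model. ∎

### B. Problem formulation

We consider the exchange chain of [3] with a single-qubit measurement:
$$
H=\sum_{j=1}^{N-1}h_j(X_jX_{j+1}+Y_jY_{j+1}),\qquad M=X_k, \tag{2}
$$
where $N\ge2$ and all $h_j$ are nonzero. The chain is *uniform* if the $h_j$ are equal. By rescaling time, we then take $h_j=1$.

**Problem 1.** For which exponents $c$ does $d\ge |G|^c$ hold for all sufficiently long uniform chains and all positions $k$?

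Logarithms are natural, and $\varphi$ is Euler's totient function. We write $\mathsf S$ for Shannon entropy. If a random variable $Y$ takes at most $a$ values and lies with probability $1-\delta$ in a nonempty set of size $b$, then conditioning on that event gives
$$
\mathsf S(Y)\le \log 2+\log b+\delta\log a. \tag{3}
$$

## III. Main Results

We first express the frequency set through sums of mode energies. We then count these sums and deduce the two bounds.

### A. Regarding the frequency set

Let $T$ be the symmetric tridiagonal $N\times N$ matrix with zero diagonal and $T_{j,j+1}=2h_j$. Its eigenvalues $\epsilon_1,\ldots,\epsilon_N$ are distinct. Put
$$
E_j=\Big\{\sum_{s\in S}\epsilon_s:\ S\subseteq\{1,\ldots,N\},\ |S|=j\Big\}.
$$

**Proposition 1.** *For the system (2),*
$$
|G|=\binom Nk\binom N{k-1},\qquad F=E_k+E_{k-1}. \tag{4}
$$

*Proof.* For odd $j$, let
$$
a_j=Z_1\cdots Z_{j-1}X_j,\qquad b_j=-\mathrm iZ_1\cdots Z_{j-1}Y_j.
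$$
For even $j$, exchange the two definitions. These $2N$ operators anticommute pairwise. Up to phases, their ordered products $a_Ib_J$, with $I,J\subseteq\{1,\ldots,N\}$, are the $4^N$ Pauli strings. After exchanging the names $a$ and $b$ if necessary,
$$
X_k\propto a_1\cdots a_k\,b_1\cdots b_{k-1}.
$$

The Pauli terms of $H$ are proportional to $a_ja_{j+1}$ and $b_jb_{j+1}$. The commutator of $a_ja_{j+1}$ with $a_Ib_J$ is nonzero exactly when $I$ contains just one of $j,j+1$. It then replaces that index by the other. The same holds for $b$. Hence $G$ consists of the strings with $|I|=k$ and $|J|=k-1$.

A direct calculation gives $[H,a_j]=\sum_lT_{jl}a_l$ and $[H,b_j]=\sum_lT_{jl}b_l$. Let $\phi_s$ be real orthonormal eigenvectors of $T$. Set $\hat a_s=\sum_j\phi_s(j)a_j$, and define $\hat b_s$ likewise. The antisymmetrized products $\hat a_S\wedge\hat b_{S'}$ form a basis of the operator space. They are eigenvectors of $[H,\cdot]$ with eigenvalues $\sum_{s\in S}\epsilon_s+\sum_{s\in S'}\epsilon_s$.

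Only terms with $|S|=k$ and $|S'|=k-1$ occur in $X_k$. Up to a phase, their coefficients are
$$
\det[\phi_s(j)]_{s\in S,\ j\le k}\cdot\det[\phi_s(j)]_{s\in S',\ j\le k-1}.
$$
The eigenvector recurrence gives $\phi_s(j)=\phi_s(1)P_{j-1}(\epsilon_s)$, where $\phi_s(1)\ne0$ and $P_{j-1}$ is a polynomial of degree exactly $j-1$. Both determinants are therefore nonzero multiples of Vandermonde determinants, and neither vanishes. ∎

In the rest of this section the chain is uniform. By reflection, we may assume $k\le(N+1)/2$. The mode energies are
$$
\epsilon_s=4\cos\frac{\pi s}{N+1},\qquad \epsilon_{N+1-s}=-\epsilon_s.
$$
Let $n=\lfloor N/2\rfloor$ and $\mathcal C=\{-2,\ldots,2\}^n$. Write $u\cdot\epsilon=\sum_{s=1}^n u_s\epsilon_s$, and define
$$
R(r)=\#\{u\cdot\epsilon:\ u\in\mathcal C,\ \|u\|_1\le r\}.
$$

**Lemma 2.** *For the uniform chain with $k\le(N+1)/2$, the following statements hold.*

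1. *Every frequency has the form $u\cdot\epsilon$ with $u\in\mathcal C$. Every $u\in\mathcal C$ with $\|u\|_1$ odd and at most $2k-1$ gives a frequency. For even $N$, there are no other frequencies.*
2. *We have $d\ge |E_j|$ for $0\le j\le k$, and $d\ge R(2k-2)/3$.*

*Proof.* If $j\le k-2$, then $j<n$, so any set of $j$ modes misses some pair of opposite modes. Adding that pair shows that $E_j\subseteq E_{j+2}$. Thus each $E_j$ with $j\le k$ lies in $E_k$ or $E_{k-1}$, according to parity. By (4), $d\ge|E_j|$.

Collecting opposite modes in (4) expresses each frequency as $u\cdot\epsilon$ with $u\in\mathcal C$ and $\|u\|_1\le2k-1$. For even $N$ there is no zero mode, so this norm is odd. Conversely, a vector $u\in\mathcal C$ of norm $2j-1\le 2k-1$ splits into two vectors in $\{0,\pm1\}^n$ of norms $j$ and $j-1$. Hence $u\cdot\epsilon\in E_j+E_{j-1}\subseteq F$.

Finally, if $\|u\|_1\le2k-2$ is even, change $u_1$ by one while staying in $\mathcal C$. This shows that all values counted by $R(2k-2)$ lie in $F+\{0,\pm\epsilon_1\}$. ∎

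### B. Sums of roots of unity

Let $\mu_m$ be the set of $m$th roots of unity. For $x\in\mathbb Z^{\mu_m}$, put $\sigma(x)=\sum_{\xi\in\mu_m}x_\xi\,\xi$. An *odd primorial* is a product $3\cdot5\cdots p$ of all odd primes up to some prime $p$.

**Proposition 2.** *The following assertions hold.*

*Assertion 1: As $m\to\infty$ through odd primorials,*
$$
\#\{\sigma(x):x\in\mathbb Z^{\mu_m},\ \|x\|_\infty\le4\}\le\exp\big((e^{-\gamma}+o(1))m\big).
$$

*Assertion 2: For every odd squarefree $m$, there is a random vector $x\in\{-2,\ldots,2\}^{\mu_m}$ such that*
$$
\mathsf S(\sigma(x))\ge0.557\,m,\qquad \mathbb E\|x\|_1\le0.538\,m.
$$

The two rates are close, since $e^{-\gamma}=0.56145\ldots$. The proof is in the Appendix. We now transfer Assertion 2 to the mode energies, whatever the prime factors of $N+1$.

**Lemma 3.** *For all sufficiently large $N$, we have $R(0.27N)\ge e^{0.278N}$.*

*Proof.* Let $\ell=\frac12\log N$, and let $m$ be the product of the odd primes $p\le \ell$ that divide $N+1$. Then $m\le4^\ell=o(N)$. The degree of $\zeta=e^{\mathrm i\pi/(N+1)}$ over $\mathbb Q(\mu_m)$ is
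$$
D=\frac{\varphi(2N+2)}{\varphi(m)}=\frac{N+1}{m}\prod_{p\mid N+1,\ p>\ell}\Big(1-\frac1p\Big).
$$
The product has at most $\log(N+1)/\log \ell$ factors, each at least $1-1/\ell$, so it tends to one. Set $t=\lfloor(D-1)/2\rfloor$. Then $tm=(\frac12+o(1))N$, and $\zeta^{-t},\ldots,\zeta^t$ are linearly independent over $\mathbb Q(\mu_m)$.

Take independent copies $x^{(1)},\ldots,x^{(t)}$ of the vector in Assertion 2, and form
$$
Y=\sum_{j=1}^t\sum_{\xi\in\mu_m}4x^{(j)}_\xi\operatorname{Re}(\zeta^j\xi)
=2\sum_{j=1}^t\Big(\zeta^j\sigma(x^{(j)})+\zeta^{-j}\overline{\sigma(x^{(j)})}\Big).
$$
By linear independence, $Y$ determines every $\sigma(x^{(j)})$. Hence
$$
\mathsf S(Y)\ge0.557\,tm=(0.2785+o(1))N.
$$

Two points $z,z'$ of the unit circle satisfy $|\operatorname{Re}z|=|\operatorname{Re}z'|$ exactly when $z'\in\{\pm z,\pm\bar z\}$. Linear independence and the fact that $-1\notin\mu_m$ exclude this for two of the points $\zeta^j\xi$ with different labels $(j,\xi)$. Linear independence also excludes $\bar z=\pm z$ for each such point. All these points are $(2N+2)$th roots of unity. The numbers $4|\operatorname{Re}(\zeta^j\xi)|$ are therefore distinct members of $\{\epsilon_1,\ldots,\epsilon_n\}$.

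It follows that $Y=u\cdot\epsilon$ for some $u\in\mathcal C$ with $\|u\|_1=\sum_j\|x^{(j)}\|_1$. This norm has mean at most $(0.269+o(1))N$ and variance at most $tm^2=o(N^2)$. It exceeds $0.27N$ with probability $o(1)$. By (3), $\mathsf S(Y)\le\log R(0.27N)+o(N)$, which proves the lemma. ∎

### C. A lower bound for every measured position

**Proposition 3.** *There is an $N_0$ such that, for every uniform chain (2) with $N\ge N_0$ and every $1\le k\le N$,*
$$
d\ge|G|^{1/5}.
$$

*Proof.* Assume $k\le(N+1)/2$. By (4), $|G|\le\binom Nk^2$, so
$$
\tfrac15\log|G|\le\tfrac25\min\{N\log2,\ k\log(eN/k)\}. \tag{5}
$$
All estimates below are uniform in $k$.

*Case 1: $k\ge N/60$.* We combine least representatives, as used for sumsets in [13], with Shearer's entropy argument [14].

For each value counted by $R(0.27N)$, choose its representative in $\mathcal C$ of least $\ell_1$ norm, breaking ties lexicographically. Let $\mathcal U$ be the set of these representatives. For $J\subseteq\{1,\ldots,n\}$, let $u_J$ be $u$ with its entries outside $J$ set to zero.

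If $u,u'\in\mathcal U$ and $u_J\cdot\epsilon=u'_J\cdot\epsilon$, then $u_J=u'_J$. Otherwise, substituting the earlier of these two restrictions for the later one would improve one of the representatives.

Choose $u$ uniformly from $\mathcal U$. Independently, put each index in $J$ with probability $\alpha=\min\{1,7.35k/N\}$, with independent choices for different indices. The chain rule and Lemma 3 give
$$
\mathsf S(u_J\mid J)\ge\alpha\sum_{j=1}^n\mathsf S(u_j\mid u_1,\ldots,u_{j-1})
=\alpha\log|\mathcal U|\ge0.278\,\alpha N.
$$

Given $u$, the norm $\|u_J\|_1$ has mean at most $0.27\alpha N\le1.9845k$ and variance at most $n$. By Chebyshev's inequality, it exceeds $2k-2$ with probability $O(1/N)$. For each fixed $J$, at most $R(2k-2)$ restrictions have norm at most $2k-2$. Applying (3) for each $J$ and averaging yields
$$
\mathsf S(u_J\mid J)\le\log R(2k-2)+O(1).
$$
Lemma 2 now gives
$$
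\log d\ge\min\{0.278N,\ 2.043k\}-O(1).
$$
The right side of (5) is at most $\min\{0.2773N,\ 2.038k\}$. The claim follows for large $N$.

*Case 2: $k<N/60$.* Here we use least multiplicity vectors, as in [15].

Order $\mathbb Z_{\ge0}^N$ first by $\ell_1$ norm and then lexicographically. Call $\nu$ *minimal* if it is the first vector with its value of $\sum_{s=1}^N\nu_s\epsilon_s$. The order is preserved by addition. Therefore every nonnegative integer vector that is coordinatewise below a minimal vector is minimal.

Let $\Delta$ be the family of subsets of $\{1,\ldots,N\}$ whose indicator vectors are minimal. It is closed under taking subsets, and it contains the support of every minimal vector. Let $f_j$ be the number of its members of size $j$. Distinct members have distinct sums, so Lemma 2 gives
$$
d\ge|E_j|\ge f_j\qquad(j\le k). \tag{6}
$$

Put $r=\lfloor0.27N\rfloor$. Since the spectrum is symmetric, there are at least $R(r)$ minimal vectors of norm at most $r$. A support of size $j$ carries at most $\binom rj\le2^r$ of them. Lemma 3 implies
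$$
|\Delta|\ge e^{0.278N}2^{-0.27N}\ge2^{0.131N}.
$$
Thus, for large $N$, some $j$ satisfies $f_j\ge2^q$, where $q=\lceil0.13N\rceil$.

We claim that $d\ge\binom qk$.

- If $j\le k$, this follows directly from (6).
- If $j\ge q$, the subsets of one member of size $j$ give $f_k\ge\binom qk$.
- If $k<j<q$, we use the Kruskal–Katona theorem [16]: a family of at least $\binom qj$ sets of size $j$ has at least $\binom qk$ subsets of size $k$. Again $f_k\ge\binom qk$.

In the last two cases, (6) proves the claim. Finally, $0.13\cdot60^{3/5}>1.51>e^{2/5}$, so
$$
d\ge(0.13N/k)^k\ge(eN/k)^{2k/5}\ge|G|^{1/5}.\qquad∎
$$

### D. Chains that nearly attain the bound

**Proposition 4.** *Let $N+1\to\infty$ through odd primorials. For the uniform chain with $k=N/2$,*
$$
d\le|G|^{\kappa+o(1)},\qquad \kappa=\frac{e^{-\gamma}}{4\log2}=0.2025\ldots.
$$

*Proof.* Let $m=N+1$. For $1\le s\le n$, the number $\xi_s=(-1)^se^{\mathrm i\pi s/m}$ lies in $\mu_m$, and
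$$
\epsilon_s=2(-1)^s(\xi_s+\bar\xi_s). \tag{7}
$$
The pairs $\{\xi_s,\bar\xi_s\}$ partition $\mu_m\setminus\{1\}$. By Lemma 2, every frequency therefore equals $2\sigma(x)$ for some integer vector $x$ with $\|x\|_\infty\le2$.

Fix a nonreal $\xi\in\mu_m$. Since frequencies are real, the $d^2$ numbers $(\omega+\xi\omega')/2$ with $\omega,\omega'\in F$ are distinct. Each has the form $\sigma(x)$ with $\|x\|_\infty\le4$. Assertion 1 of Proposition 2 gives
$$
\log d\le\big(\tfrac12e^{-\gamma}+o(1)\big)N.
$$
By (4), $\log|G|=(2\log2+o(1))N$. ∎

**Remark 1.** The supremum of the exponents in Problem 1 thus lies between $0.2$ and $\kappa$. We do not determine it exactly. For a middle qubit, the argument loses a constant in the exponent when it truncates integer coefficients to $\{-2,\ldots,2\}$ in the Appendix.

## IV. Illustrative Examples

In these examples $N$ is even. Cases (b), (c) and (d) have the same formula for $|G|$, which is $4^{N-o(N)}$, but their minimal orders differ greatly.

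**a) Measuring $X_2$ on a uniform chain with $N+1$ prime.** Let $N\ge4$. Formula (4) gives $|G|=(N^3-N^2)/2$, in agreement with [3, Section IV(d)]. By (7), the numbers $\epsilon_1,\ldots,\epsilon_n$ are linearly independent over $\mathbb Q$. Counting the vectors in $\mathcal C$ of norm one or three gives
$$
d=2n+4n(n-1)+8\binom n3=\frac{N(N^2+2)}6.
$$
The best reduction is asymptotically by a factor of three.

**b) Measuring $X_{N/2}$ on a uniform chain with $N+1$ prime.** By Lemma 2 and linear independence, the frequencies correspond to the vectors in $\mathcal C$ of odd norm. Hence
$$
d=\frac{5^{N/2}-1}{2},
$$
and $d^{1/N}$ tends to $\sqrt5=2.236\ldots$.

**c) Measuring $X_{N/2}$ on a uniform chain with $N+1$ an odd primorial.** Lemmas 2 and 3 and Proposition 4 show that, for all large such $N$,
$$
1.32^N\le d\le1.325^N.
$$
Comparison with (b) shows that $d^{1/N}$ has no limit. The accessible sets grow regularly, but the growth of the minimal models depends on the prime factors of $N+1$.

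**d) Measuring $X_{N/2}$ on an engineered chain.** For the state transfer couplings $h_j=\sqrt{j(N-j)}$, the mode energies are equally spaced [17]. Then $E_j$ is an arithmetic progression with $j(N-j)+1$ terms, and Proposition 1 gives $d=N^2/2$. Proposition 3 therefore does not extend to arbitrary nonzero couplings.

## V. Conclusion

For a single-qubit $X$ measurement on a long uniform exchange chain, no exact linear model has order below the fifth root of the size of the accessible set. Chains for which $N+1$ is an odd primorial show that the exponent cannot exceed $e^{-\gamma}/(4\log2)$. Whether this constant is the optimal exponent remains open. Our bounds concern exact models and do not restrict approximate models over a finite time interval.

## Appendix: Proof of Proposition 2

Until the last step, let $m=p_1\cdots p_s$ be an odd primorial, with the primes in increasing order. Factoring roots of unity identifies $\mathbb R^{\mu_m}$ with $\mathbb R^{p_1}\otimes\cdots\otimes\mathbb R^{p_s}$. Let $\Lambda\subset\mathbb Z^{\mu_m}$ be the kernel of $\sigma$, and let $\det\Lambda$ be its covolume in its real span.

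We will sample a point from a Gram–Schmidt box of $\Lambda$, the fundamental domain familiar from Babai's algorithm [18], and round its coordinates. The volume of the box supplies the entropy. Its shape ensures that few rounded coordinates exceed two in absolute value. We first establish three lemmas.

Enumerate the standard basis of $\mathbb R^p$ as $e_0,\ldots,e_{p-1}$ in any order, and let $\mathbf 1=\sum_je_j$. Orthogonalizing $\mathbf 1,e_1,\ldots,e_{p-1}$ gives $\mathbf 1,g_1,\ldots,g_{p-1}$, where
$$
g_j=e_j-\frac{e_0+e_j+e_{j+1}+\cdots+e_{p-1}}{p-j+1},\qquad
\|g_j\|^2=\frac{p-j}{p-j+1}.
$$
With $\eta_p=1+\frac12+\cdots+\frac1p$, we have
$$
\prod_j\|g_j\|^2=\frac1p,\qquad \sum_j\|g_j\|^2=p-\eta_p. \tag{8}
$$

For each *level* $i\in\{1,\ldots,s+1\}$, choose such an enumeration in each of the first $i-1$ tensor factors. Different levels may use different enumerations. Define the vectors of level $i$ by
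$$
b=e_{j_1}\otimes\cdots\otimes e_{j_{i-1}}\otimes\mathbf 1\otimes e,\qquad
b^*=g_{j_1}\otimes\cdots\otimes g_{j_{i-1}}\otimes\mathbf 1\otimes e.
$$
Here $1\le j_l<p_l$, and $e$ runs through the standard basis of the product of the factors after the $i$th. At level $s+1$, the part $\mathbf 1\otimes e$ is omitted. Order the vectors by level and then lexicographically.

**Lemma 4.** *The vectors $b$ form a basis of $\mathbb Z^{\mu_m}$ with Gram–Schmidt vectors $b^*$. Those of level at most $s$ form a basis of $\Lambda$. Moreover,*
$$
\log\det\Lambda=\frac{\varphi(m)}2\sum_{p\mid m}\frac{\log p}{p-1}=(e^{-\gamma}+o(1))m. \tag{9}
$$

*Proof.* For $0\le i\le s$, let $\Lambda_i$ be generated by the pure tensors of integer vectors that have $\mathbf 1$ in one of the first $i$ factors. Set $\Lambda_{s+1}=\mathbb Z^{\mu_m}$. Since $e_0=\mathbf 1-\sum_{j\ge1}e_j$, the vectors of level $i$ generate $\Lambda_i$ modulo $\Lambda_{i-1}$. The total number of vectors is
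$$
\sum_{i=1}^s\prod_{l<i}(p_l-1)\prod_{l>i}p_l+\varphi(m)=m.
$$
They therefore form a basis of $\mathbb Z^{\mu_m}$.

The map $\sigma$ vanishes on $\Lambda_s$. Its image has rank $\varphi(m)$, which is the number of vectors of level $s+1$. Their images must be independent, so $\Lambda=\Lambda_s$.

Any two distinct vectors $b^*$ are orthogonal in at least one tensor factor. Also, $g_j-e_j$ is a combination of $\mathbf 1,e_1,\ldots,e_{j-1}$. At level $i$, the difference $b^*-b$ thus lies in the span of $\Lambda_{i-1}$ and the earlier vectors of that level. Hence the $b^*$ are the Gram–Schmidt vectors.

The product of all their lengths is one. By (8), the product at level $s+1$ is $\prod_{p\mid m}p^{-\varphi(m)/(2(p-1))}$. This gives the first equality in (9). The second follows from Mertens' estimates
$$
\frac{\varphi(m)}m\sim\frac{2e^{-\gamma}}{\log p_s},\qquad
\sum_{p\mid m}\frac{\log p}{p-1}\sim\log p_s.\qquad∎
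$$

For an odd prime $p$, define
$$
\theta_p=\prod_{3\le q<p}\Big(1-\frac{\eta_q}q\Big).
$$
Here and below, $p$ and $q$ run over primes.

**Lemma 5.** *We have $\theta_3=1$ and*
$$
\theta_5+\theta_7<0.601,\qquad \sum_{11\le p\le31}\theta_p<0.483,\qquad \sum_{p\ge37}\theta_p<2.52.
$$

*Proof.* Direct multiplication gives the following upper bounds, which imply the first two inequalities.

| $p$ | 5 | 7 | 11 | 13 | 17 | 19 | 23 | 29 | 31 | 37 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\theta_p\le$ | .3889 | .2113 | .1331 | .0966 | .0730 | .0582 | .0473 | .0397 | .0343 | .0298 |

Rosser and Schoenfeld [19, Theorem 6] proved that, for $x>1$,
$$
\sum_{q\le x}\frac{\log q}q>\log x+E-\frac1{2\log x},\qquad E=-1.33258\ldots.
$$
We also have $\sum_{q\le31}(\log q)/q<2.413$. Letting $x$ increase to a prime $p\ge37$ gives
$$
\sum_{37\le q<p}\frac{\log q}q\ge\log p-3.885.
$$
Since $\eta_q>\log q+\gamma$, we have $1-\eta_q/q\le(1-\gamma/q)e^{-(\log q)/q}$. As $e^{3.885}<48.7$, it follows that
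$$
\sum_{p\ge37}\theta_p\le\frac{0.0298\cdot48.7}{\gamma}\sum_{p\ge37}\frac\gamma p\prod_{37\le q<p}\Big(1-\frac\gamma q\Big).
$$
The last sum telescopes and is at most one. Its prefactor is less than $2.52$. ∎

Now choose all the enumerations independently and uniformly at random. Put $\tilde b=b^*$ at levels at most $s$, and $\tilde b=b^*/\|b^*\|$ at level $s+1$. Let
$$
w=\sum_bU_b\,\tilde b, \tag{10}
$$
where the $U_b$ are uniform on $(-\frac12,\frac12)$ and independent of each other and of the enumerations. Let $v$ be the integer vector nearest to $w$. Obtain $x$ by truncating each entry of $v$ to the interval $[-2,2]$, and set $z=v-x$.

**Lemma 6.** *For all sufficiently large odd primorials $m$ and every $\xi\in\mu_m$,*
$$
\mathbb E|x_\xi|\le0.538,\qquad \mathsf S(z_\xi)\le0.004.
$$

*Proof.* Fix a coordinate $a$ of $\mathbb R^p$, and let $\tau=\sum_jg_j(a)^2$. Under a random enumeration, (8) gives $\mathbb E\tau=1-\eta_p/p$. The vectors $g_j/\|g_j\|$ form an orthonormal basis of $\mathbf 1^\perp$, and $\|g_j\|^2\le1-1/p$. Hence $\tau\le(1-1/p)^2$.

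Let $V_p$ be the sum of $\tilde b(\xi)^2$ over level $i$, where $p=p_i$. It is a product of independent variables of the form $\tau$, one for each smaller odd prime. Thus the $V_p$ are independent, and
$$
\mathbb EV_p=\theta_p,\qquad 0\le V_p\le\prod_{3\le q<p}(1-1/q)^2. \tag{11}
$$
The corresponding sum over level $s+1$ equals $\varphi(m)/m=o(1)$. By Lemma 5, for large $m$,
$$
\mathbb Ew_\xi^2\le4.61/12. \tag{12}
$$

Next we bound an exponential moment. For real $c$,
$$
\mathbb Ee^{6cU_b}=\frac{\sinh 3c}{3c}\le e^{1.5c^2}.
$$
Exactly one vector of level one is nonzero at $\xi$, and its entry is $1$. Consequently,
$$
\mathbb Ee^{6w_\xi}\le\frac{\sinh3}{3}\,e^{o(1)}\prod_{p\mid m,\ p\ge5}\mathbb Ee^{1.5V_p}.
$$
If $V_p\le t$, convexity gives $\log\mathbb Ee^{1.5V_p}\le\theta_p(e^{1.5t}-1)/t$. By (11), we may take $t=4/9$, $0.21$ and $0.1$ in the three ranges of Lemma 5. The factor $(e^{1.5t}-1)/t$ is then at most $2.14$, $1.77$ and $1.62$, respectively. For large $m$, we obtain
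$$
\log\mathbb Ee^{6w_\xi}\le1.206+2.14(0.601)+1.77(0.483)+1.62(2.52)+o(1)<7.5. \tag{13}
$$

Convolutions and mixtures of symmetric unimodal laws are symmetric unimodal, and every such law is a mixture of uniform laws on centred intervals [20]. This applies to $w_\xi$. We therefore consider a variable $W$ that is uniform on $[-L,L]$.

First, $\int_0^L(\operatorname{round}(t)-t)\,dt\le0$. Hence $\mathbb E|\operatorname{round}(W)|\le L/2$, while $\mathbb EW^2=L^2/3$. Averaging over $L$ and using Cauchy–Schwarz and (12) gives
$$
\mathbb E|x_\xi|\le\mathbb E|v_\xi|\le\tfrac12\sqrt{3\,\mathbb Ew_\xi^2}\le\tfrac14\sqrt{4.61}<0.538.
$$

Second, for $0<t<L$,
$$
\frac{\Pr(|W|\ge t)}{\mathbb Ee^{6W}}=\frac{6(L-t)}{\sinh6L}
\le\frac{6(L-t)e^{-6(L-t)}}{\sinh6t}\le\frac1{e\sinh6t}.
$$
For $t\ge L$ the probability is zero. Averaging over $L$ and using (13) gives
$$
\mathbb E|z_\xi|=\sum_{j\ge0}\Pr\big(|w_\xi|\ge\tfrac52+j\big)
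\le\sum_{j\ge0}\frac{e^{6.5}}{\sinh(15+6j)}<4.1\cdot10^{-4}.
$$
Finally, Gibbs' inequality yields
$$
\mathsf S(z_\xi)\le8.5\,\mathbb E|z_\xi|+\log\sum_{j\in\mathbb Z}e^{-8.5|j|}<0.004.\qquad∎
$$

*Proof of Proposition 2.* For Assertion 1, choose one integer vector with sup norm at most $4$ for each value being counted. The open unit cubes centred at these vectors embed disjointly in $\mathbb R^{\mu_m}/\Lambda$. Their projections onto $\Lambda^\perp$ lie in a ball of radius $4.5\sqrt m$ and dimension $\varphi(m)$. A ball of radius $r$ in dimension $f$ has volume at most $(2\pi er^2/f)^{f/2}$. The number of values is therefore at most
$$
\det\Lambda\cdot\big(346\,m/\varphi(m)\big)^{\varphi(m)/2}.
$$
The second factor is $e^{o(m)}$ because $\varphi(m)/m\to0$. Assertion 1 follows from (9).

For Assertion 2, first let $m$ be a large odd primorial, and condition on the enumerations. Then $w$ in (10) is uniform on an open box of volume $\det\Lambda$.

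No two distinct points of this box differ by an element of $\Lambda$. Indeed, expand a nonzero element of $\Lambda$ in the basis of Lemma 4, and take the last vector $b$ that occurs. The coefficient of that element along $b^*$ is a nonzero integer. For a difference of two points of the box, this coefficient has absolute value less than one.

Fix a coset $v_0+\Lambda$. The parts of the box that round to its elements can thus be translated by elements of $\Lambda$, without overlap, into the unit cube centred at $v_0$. Their total volume is at most one. Every value of $\sigma(v)$ therefore has probability at most $1/\det\Lambda$, and this remains true after averaging over the enumerations. Hence $\mathsf S(\sigma(v))\ge\log\det\Lambda$.

Since $\sigma(v)=\sigma(x)+\sigma(z)$, Lemmas 4 and 6 give, for large $m$,
$$
\mathsf S(\sigma(x))\ge\mathsf S(\sigma(v))-\sum_\xi\mathsf S(z_\xi)
\ge(e^{-\gamma}-0.004-o(1))m\ge0.557m.
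$$
Lemma 6 also gives $\mathbb E\|x\|_1\le0.538m$.

Finally, let $m'$ be any odd squarefree number, and choose a sufficiently large odd primorial $m$ divisible by $m'$. Split $\mu_m$ into cosets $\beta_j\mu_{m'}$ for $1\le j\le m/m'$. With $x$ as above, define $x^{(j)}_\xi=x_{\beta_j\xi}$ for $\xi\in\mu_{m'}$. Then $\sigma(x)=\sum_j\beta_j\sigma(x^{(j)})$. For an independent uniform index $J$,
$$
\mathsf S(\sigma(x^{(J)}))\ge\frac{m'}m\sum_j\mathsf S(\sigma(x^{(j)}))\ge\frac{m'}m\,\mathsf S(\sigma(x))\ge0.557m',
$$
and $\mathbb E\|x^{(J)}\|_1\le0.538m'$. This proves Assertion 2. ∎

## References

[1] J. Zhang and M. Sarovar, "Quantum Hamiltonian identification from measurement time traces," *Phys. Rev. Lett.* 113, 080401, 2014.

[2] A. Sone and P. Cappellaro, "Exact dimension estimation of interacting qubit systems assisted by a single quantum probe," *Phys. Rev. A* 96, 062334, 2017.

[3] Q. Yu, Y. Wang, D. Dong, I. R. Petersen and G.-Y. Xiang, "Generation of accessible sets in the dynamical modelling of quantum network systems," arXiv:2004.14663, 2020.

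[4] H. Cuypers, "Dynamical Lie algebras generated by Pauli strings and quadratic spaces over $\mathbb F_2$," arXiv:2603.08373, 2026.

[5] R. Gargiulo, P. Herringer and R. Zeier, "From Pauli strings to quantum dynamics: a unified characterization," arXiv:2606.09773, 2026.

[6] A. Kumar and M. Sarovar, "On model reduction for quantum dynamics: symmetries and invariant subspaces," arXiv:1406.7069, 2014.

[7] W. Lee, S. Pilatowsky-Cameo and S. Choi, "Sustained growth of quantum circuit complexity in many-body Hamiltonian dynamics," arXiv:2609.26885, 2026.

[8] J. P. Keating, N. Linden and H. J. Wells, "Spectra and eigenstates of spin chain Hamiltonians," arXiv:1403.1121, 2014.

[9] Y. Hu, F. Gerken and T. Posske, "Hidden twisted sectors and exponential degeneracy in root-of-unity XXZ Heisenberg chains," arXiv:2602.15098, 2026.

[10] L. T. Ramsey and C. C. Graham, "Permutation and extension for planar quasi-independent subsets of the roots of unity," arXiv:math/0606546, 2006.

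[11] E. Lieb, T. Schultz and D. Mattis, "Two soluble models of an antiferromagnetic chain," *Ann. Phys.* 16, 407–466, 1961.

[12] T. Y. Lam and K. H. Leung, "On vanishing sums of roots of unity," *J. Algebra* 224, 91–109, 2000.

[13] K. Gyarmati, M. Matolcsi and I. Z. Ruzsa, "A superadditivity and submultiplicativity property for cardinalities of sumsets," *Combinatorica* 30, 163–174, 2010.

[14] F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A* 43, 23–37, 1986.

[15] M. B. Nathanson and I. Z. Ruzsa, "Polynomial growth of sumsets in abelian semigroups," *J. Théor. Nombres Bordeaux* 14, 553–560, 2002.

[16] P. Frankl, "A new short proof for the Kruskal–Katona theorem," *Discrete Math.* 48, 327–329, 1984.

[17] M. Christandl, N. Datta, A. Ekert and A. J. Landahl, "Perfect state transfer in quantum spin networks," *Phys. Rev. Lett.* 92, 187902, 2004.

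[18] L. Babai, "On Lovász' lattice reduction and the nearest lattice point problem," *Combinatorica* 6, 1–13, 1986.

[19] J. B. Rosser and L. Schoenfeld, "Approximate formulas for some functions of prime numbers," *Illinois J. Math.* 6, 64–94, 1962.

[20] S. Dharmadhikari and K. Joag-Dev, *Unimodality, Convexity, and Applications*, Academic Press, 1988, Chapter 1.
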